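# Random teleportation is nearly optimal for local search on all graphs of small degree

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how many potential evaluations a randomized algorithm needs to find a local minimum on a known connected graph with $N$ nodes and maximum degree $\Delta$, up to a factor polynomial in $\Delta$ and $\log N$. The answer is an isoperimetric parameter $\omega$. Its square is the largest total weight that can be placed on the nodes, at most one unit on each, so that every cut with $k$ edges has weight at most $k^2$ on its lighter side. Every algorithm needs $\Omega(\omega/(\Delta\log^4N))$ evaluations, even for potentials with a single local minimum. Conversely, a zero temperature walk with teleportation reaches a local minimum of any potential in $O(\sqrt\Delta\,\omega\log^3N)$ expected steps. It uses teleportation lists drawn in advance from the graph alone, and it remembers only its current node. As consequences we obtain a square root lower bound in terms of treewidth and a formula for vertex-transitive graphs, both up to factors of the same kind. For regular expanders of any degree we determine the complexity up to a constant.

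**Keywords** Random teleportation · Local search · Query complexity · Isoperimetric inequality · Multicommodity flow · Finite graphs

## 1 Introduction

This paper concerns the cost of minimizing an unknown potential on a known finite graph, measured by the number of potential evaluations. Chow, Ye and Zhou [9] proposed to combine a potential induced walk with teleportation to uniformly chosen nodes. In their experiments on a lattice, a ring and a tree, the performance varied widely with the graph and the potential. This leads to two questions. Where should a walker teleport on a given graph? Can a more elaborate algorithm do substantially better than a well designed teleportation?

For the global minimum of an arbitrary potential the graph is irrelevant, since a potential that is constant except at one unknown node requires order $N$ evaluations. We therefore study two tasks in which the graph does matter. The first is to find a local minimum of an arbitrary potential, which is the task of the greedy phase of intermittent diffusion in [9]. The second is to find the global minimum of a potential that has no other local minimum. We denote their randomized complexities by $R(G)$ and $U(G)$.

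Two general algorithms are known. Aldous [2] showed that uniform sampling followed by greedy descent gives $R(G)=O(\sqrt{\Delta N})$. Llewellyn, Tovey and Trick [16] introduced deterministic divide and conquer. In the version of Santha and Szegedy [19] it uses $O((s+\Delta)\log N)$ evaluations, where the separation number $s$ is at most a constant times the treewidth. Matching or nearly matching lower bounds for hypercubes and lattices were developed in [1,2,8,20,22].

Much less is known about other graphs. Brânzei, Choo and Recker [5] asked how the geometry of the graph determines the complexity. Improving on [19], they proved the lower bound $\Omega((s/\Delta)^{1/4})$, and also a bound in terms of all-pairs congestion. There are further lower bounds in terms of mixing time [7] and, for vertex-transitive graphs, diameter [13]. Search in a limited number of rounds is studied in [6]. Polynomial gaps remain even for bounded degree. On the $k\times k$ lattice, for instance, these general lower bounds give no more than order $k^{1/4}$, while the truth is $k$ up to logarithms.

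We close these gaps for graphs of small degree. With $\omega(G)$ as in Definition 2.1, we prove that every connected graph with $N\ge2$ nodes satisfies

$$
\frac{c\,\omega(G)}{\Delta\log^4N}\le U(G)\le R(G)\le C\sqrt\Delta\,\omega(G)\log^3N, \tag{1.1}
$$

where $c,C>0$ are absolute constants. Both complexities are thus determined up to polylogarithmic factors whenever $\Delta$ is polylogarithmic in $N$. This is the usual situation in combinatorial optimization, where there are exponentially many states and polynomially many moves from each. The upper bound is attained by a memoryless teleportation, which answers both questions above to this accuracy. The teleportation is designed from the graph, and this preprocessing uses no evaluations.

The proofs build on several earlier ideas. The algorithm applies the sampling argument of [2], with nonuniform weights, inside a recursion in the spirit of [16]. The lower bound hides the minimum at the end of an unpredictable path, as in [1,8,22]; see [3] for predictability and [20] for the use of steps of many lengths. We place such a path in an arbitrary graph by means of Räcke's decomposition theorem [17]. The main new point is that the cost of the algorithm and the existence of the path are governed by dual linear programs involving *squared* cut sizes.

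Section 2 defines $\omega$ and the algorithm. Section 3 proves the upper bound and Sect. 4 the lower bound. Section 5 treats special classes of graphs.

## 2 Proposed algorithm

### 2.1 Setting

Let $G=(V,E)$ be a connected simple graph with $N\ge2$ nodes and maximum degree $\Delta$. We write $\log$ for the logarithm to base 2. Constants are absolute unless stated otherwise.

A node $x$ is a *local minimum* of $\phi:V\to\mathbf R$ if $\phi(x)\le\phi(y)$ for all neighbors $y$ of $x$. The potential is *unimodal* if it has exactly one local minimum. An algorithm knows $G$ and may evaluate $\phi$ at any nodes, adaptively. Let $R(G)$ be the least $q$ such that some randomized algorithm with at most $q$ evaluations returns a local minimum with probability at least $2/3$ for every $\phi$. Define $U(G)$ in the same way for unimodal $\phi$. Then $1\le U(G)\le R(G)$.

For $A\subseteq W\subseteq V$, let $e_W(A)$ be the number of edges between $A$ and $W\setminus A$, and write $e(A)=e_V(A)$. For a weight $\nu$ on the nodes, put $\nu(A)=\sum_{x\in A}\nu(x)$.

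**Definition 2.1** A weight $\nu:V\to[0,1]$ is *admissible* if

$$
\min\{\nu(A),\nu(V\setminus A)\}\le e(A)^2\qquad\text{for all }A\subseteq V. \tag{2.1}
$$

The *quadratic width* $\omega(G)$ is the maximum of $\sqrt{\nu(V)}$ over admissible weights.

Condition (2.1) is the isoperimetric inequality of the plane, with weight in the role of area. The indicator of the neighbors of a node $z$ is admissible, because each neighbor on the side not containing $z$ contributes an edge to the cut. Hence

$$
\sqrt\Delta\le\omega(G)\le\sqrt N. \tag{2.2}
$$

### 2.2 Hierarchical teleportation

A *hierarchy* is a family of *clusters* obtained as follows. The set $V$ is a cluster. Every cluster $W$ with $|W|\ge2$ is partitioned into *cells* of size at most $|W|/2$, and these are clusters in turn. For nonempty $A\subseteq W$ put

$$
c_W(A)=\begin{cases}e_W(A)^2&\text{if }|A|\ge2,\\ \min\{1,e_W(A)\}&\text{if }|A|=1.\end{cases} \tag{2.3}
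$$

The *cost* of the hierarchy is

$$
K=\max_{W}\sum_{A\text{ a cell of }W}c_W(A).
$$

Since $G$ is connected, $K\ge1$. Let $H=\lfloor\log N\rfloor$. Each node $x$ lies in a chain of clusters

$$
V=W_0(x)\supseteq W_1(x)\supseteq\dots\supseteq W_H(x)=\{x\},
$$

where we repeat $\{x\}$ once it is reached.

For each cluster $W$ with $|W|\ge2$ we define a weight $w_W$ on $W$ by adding contributions from its cells:

- A cell $A$ with $|A|\ge2$ places weight $e_W(A)$ on the outer endpoint of each edge from $A$ to $W\setminus A$.
- A cell $A=\{x\}$ places weight $e_W(A)$ on $x$.

By (2.3),

$$
w_W(W)\le\Delta K. \tag{2.4}
$$

---

**Algorithm 1** Hierarchical random teleportation

---

Given $G$ and a hierarchy of cost $K$, set $n=\lceil\sqrt{\Delta K\log N}\rceil$. For each cluster $W$ with $|W|\ge2$ and $w_W\ne0$, draw once a list $Z_W$ of $n$ independent nodes with probabilities proportional to $w_W$. All other lists are empty. Start from any node $x$.

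**repeat**

1. Choose a level $j$ uniformly from $\{0,\dots,H-1\}$.
2. With probability $1/2$, let $y$ be a uniform entry of $Z_{W_j(x)}$. Otherwise let $y$ be the outer endpoint of a uniform edge from $W_{j+1}(x)$ to $W_j(x)\setminus W_{j+1}(x)$. If there is nothing to choose from, let $y=x$.
3. Move to $y$ if $\phi(y)<\phi(x)$.

**until** a prescribed number of steps has been made.

---

**Remark 2.2** Once the lists are drawn, Algorithm 1 is a time-homogeneous Markov chain on $V$ with one evaluation per step. Like the zero temperature limit of the teleportation in [9], it never moves uphill. The essential difference is that its targets lie along cuts near the walker, at all scales, rather than being uniform on $V$.

## 3 Convergence analysis

We first show that a cheap hierarchy exists. The uncrossing step is a standard device in graph partitioning; see [21].

**Lemma 3.1** *There is a hierarchy of cost $K\le(1+\ln N)\,\omega(G)^2$.*

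*Proof* It suffices to partition a given $W\subseteq V$ with $|W|\ge2$. Call $A\subseteq W$ *small* if $1\le|A|\le|W|/2$, and consider covering $W$ by small sets with costs $c_W$. The dual of the fractional covering problem is

$$
\max\{\nu(W):\ \nu\ge0,\ \nu(A)\le c_W(A)\text{ for all small }A\}. \tag{3.1}
$$

Extend a feasible $\nu$ by zero to $V$. The singleton constraints give $\nu\le1$. For any $A\subseteq V$, one of $A\cap W$ and $W\setminus A$ is small or empty, so its weight is at most $e_W(A\cap W)^2\le e(A)^2$. Thus $\nu$ is admissible, and (3.1) is at most $\omega(G)^2$.

The cheapest cover costs at most $1+\ln|W|$ times the fractional optimum [10]. Among the cheapest covers choose one that minimizes the sum of the sizes of its sets. No set in it contains another. Suppose that two of its sets $A,A'$ intersect. Then both have at least two nodes. Counting edges gives

$$
e_W(A\setminus A')+e_W(A'\setminus A)\le e_W(A)+e_W(A'),
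$$

so we may assume $e_W(A\setminus A')\le e_W(A)$. Replacing $A$ by $A\setminus A'$ gives a cover of no larger cost and smaller total size, a contradiction. Hence the cover is a partition. □

Fix a potential $\phi$. If $Z_W$ is nonempty, let $\rho_W$ be the $w_W$-weight of the nodes whose potential is strictly below that of every entry of $Z_W$. Put $\rho=\max_W\rho_W$.

**Lemma 3.2** *We have $\mathbb E\rho\le(1+\ln N)\Delta K/n$.*

*Proof* For $0\le u<w_W(W)$, let $\theta$ be the least value such that the nodes of $W$ with $\phi\le\theta$ have weight greater than $u$. If $\rho_W>u$, then $Z_W$ misses all these nodes. By (2.4) this has probability at most $e^{-un/(\Delta K)}$. There are fewer than $N$ clusters with at least two nodes, so

$$
\mathbb P(\rho>u)\le\min\{1,Ne^{-un/(\Delta K)}\}\qquad(u\ge0).
$$

Integration over $u$ proves the claim. □

**Theorem 3.3** *For every potential and starting node, Algorithm 1 is absorbed at a local minimum after*

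$$
O\big(\sqrt{\Delta K}\log^{5/2}N+\Delta\log^2N\big) \tag{3.2}
$$

*steps in expectation over the lists and the walk. For the hierarchy of Lemma 3.1, this is $O(\sqrt\Delta\,\omega(G)\log^3N)$.*

*Proof* Condition on the lists. Call level $j$ *closed* if none of its possible proposals has lower potential than the current node. Let $T_j$ be the first time at which levels $0,\dots,j-1$ are all closed, with $T_0=0$.

Suppose that the walker is at $x$ at time $T_j$, and let $W=W_j(x)$. Proposals of levels at least $j$ stay in $W$. The possible proposals of lower levels are the same from every node of $W$. Since the potential never increases, the lower levels stay closed and the walker stays in $W$ forever.

In particular, the walker is absorbed at time $T_H$. Every neighbor of its position is a possible proposal at the level where the two nodes are separated, so this position is a local minimum.

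We now bound $T_{j+1}-T_j$. If $Z_W$ is empty, no edges join different cells of $W$, and the difference is zero. Otherwise we split it into two stages.

The first stage ends when the current potential is at most that of the best entry of $Z_W$. This entry is proposed with probability at least $1/(2Hn)$ in each step. The stage therefore lasts at most $2Hn$ steps in expectation.

In the second stage no entry of $Z_W$ can be accepted. As long as level $j$ is not closed, the cell $A$ of $W$ containing the walker has an edge to a node of $W\setminus A$ that is lower than the current node. Give the walker a reward $e_W(A)$ whenever it leaves $A$ by a proposal of level $j$. The conditional expected reward in each step of this stage is at least

$$
\frac1{2H\,e_W(A)}\cdot e_W(A)=\frac1{2H}. \tag{3.3}
$$

If $|A|\ge2$, the reward is at most the $w_W$-weight of the arrival node. If $|A|=1$, it is at most the weight of the departure node, and also at most $\Delta$. The walker never returns to a node it has left. Every node of this stage except the first is strictly lower than all entries of $Z_W$. Hence the total reward is at most $2\rho+\Delta$, and by (3.3) the expected duration of the stage is at most $2H(2\rho+\Delta)$.

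Summing over $j$ and averaging over the lists, we obtain

$$
\mathbb ET_H\le2H^2\,(n+2\,\mathbb E\rho+\Delta).
$$

Lemma 3.2 now gives (3.2). The last assertion follows from Lemma 3.1 and (2.2). □

## 4 Optimality

### 4.1 Unpredictable trails

A *trail* is a random finite sequence of nodes $v_0,v_1,\dots$ in which $v_0=o$ is fixed and consecutive nodes are equal or adjacent. The terms after $v_0$ are divided into $L$ consecutive nonempty *legs* $\Gamma_1,\dots,\Gamma_L$. Let $(\mathcal F_\tau)$ be a filtration such that the first $\tau$ legs are $\mathcal F_\tau$-measurable.

The next lemma turns an unpredictable trail into a lower bound. Its potentials are the standard ones from [1,7], and related criteria for special graphs appear in [8,22]. A count of skipped positions is also used in [14], for smooth optimization.

**Lemma 4.1** *Suppose that $\mathbb P(v\in\Gamma_{\tau+k}\mid\mathcal F_\tau)\le p_k$ for all $v\in V$ and $0\le\tau<\tau+k\le L$. Then*

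$$
U(G)\ge\frac{L}{72\,\Lambda},\qquad\text{where }\Lambda=\sum_{k=1}^Lk\,p_k. \tag{4.1}
$$

*Proof* Truncate the trail after $\tau$ legs. Put $\phi_\tau(v)=-i$ if $v_i$ is the last occurrence of $v$ in the truncated trail, and $\phi_\tau(v)=\operatorname{dist}(o,v)$ if there is no occurrence. A node off the trail has a lower neighbor closer to $o$. A node on it, other than the final node, has a lower neighbor just after its last occurrence. So $\phi_\tau$ is unimodal, with its minimum at the final node. Moreover $\phi_\tau(v)=\phi_L(v)$ unless $v$ lies in a leg after $\Gamma_\tau$.

By fixing the random choices of an optimal algorithm, we get a deterministic one that succeeds on the random potential $\phi_L$ with probability at least $2/3$. Let it also evaluate its output, and pad it to make exactly $Q=U(G)+1$ evaluations $z_1,\dots,z_Q$. Let $F_i$ be the largest $t$ such that $\Gamma_t$ contains one of $z_1,\dots,z_i$, or zero if there is none. Success implies $F_Q=L$.

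For $0\le\tau<L$, say that evaluation $i$ *skips* $\tau$ if

$$
F_{i-1}\le\tau\quad\text{and}\quad F_i-\tau>\tau-F_{i-1}.
$$

Each $\tau$ is skipped at most once, and evaluation $i$ skips at least $(F_i-F_{i-1})/2$ values. Therefore

$$
\sum_{\tau=0}^{L-1}\mathbb P(\tau\text{ is skipped})\ge L/3. \tag{4.2}
$$

Fix $\tau$. Let $z_i'$ and $F_i'$ be the corresponding quantities for the potential $\phi_\tau$ and the truncated trail. They are $\mathcal F_\tau$-measurable. On the event $A_i=\{F_{i-1}\le\tau\}$, the first $i-1$ answers agree in the two runs, so $z_i=z_i'$ and $F_{i-1}=F'_{i-1}$.

Put $g(a)=\sum_{a<k\le L}p_k$. If evaluation $i$ skips $\tau$, then $A_i$ holds and $z_i'\in\Gamma_{\tau+k}$ for some $k>\tau-F'_{i-1}$. Hence

$$
\mathbb P(i\text{ skips }\tau\mid\mathcal F_\tau)\le g(\tau-F'_{i-1}). \tag{4.3}
$$

Let $\sigma_i=\mathbb P(A_i\mid\mathcal F_\tau)$. The events $A_i$ decrease with $i$. A skip at an index with $\sigma_i<1/6$ thus implies the event $A_{i_0}$ for the first such index $i_0$, and this has conditional probability below $1/6$. For the other indices, the right side of (4.3) is at most

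$$
6\sigma_i\,g(\tau-F'_{i-1})=6\,\mathbb E\big[1_{A_i}\,g(\tau-F_{i-1})\mid\mathcal F_\tau\big].
$$

It follows that

$$
\mathbb P(\tau\text{ is skipped})\le\frac16+6\,\mathbb E\sum_{i:\,F_{i-1}\le\tau}g(\tau-F_{i-1}).
$$

Sum over $\tau$ and use $\sum_{a\ge0}g(a)=\Lambda$. With (4.2) this gives $L/3\le L/6+6Q\Lambda$. Since $Q\le2U(G)$, we obtain (4.1). □

### 4.2 Trails from admissible weights

Given a rooted tree whose leaves are the nodes of $W$, call the set of leaves below a tree vertex a *tree set*. A *demand* assigns a nonnegative amount to each pair of nodes of $W$. We use the following theorem of Räcke [17]; the polynomial time construction is due to Harrelson, Hildrum and Rao [15].

**Theorem 4.2** ([15,17]) *For every nonempty $W\subseteq V$ one can compute in polynomial time a rooted tree with leaf set $W$ and the following property. Suppose that for each tree set $A$, the total demand of the pairs separated by $A$ is at most $e_W(A)$. Then the demand can be routed fractionally along paths of the induced graph $G[W]$, with total load $O(\log^3N)$ on each edge.*

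If $G[W]$ is disconnected, one joins the trees of its components under a common root.

**Lemma 4.3** *Let $\nu:W\to[0,1]$ satisfy $\min\{\nu(A),\nu(W\setminus A)\}\le e_W(A)^2$ for every tree set $A$ of Theorem 4.2. Then*

$$
U(G)\ge\frac{c\,\sqrt{\nu(W)}}{\Delta\log^4N}.
$$

*Proof* Since $U(G)\ge1$, we may assume $\nu(W)\ge4$. Choose $m\ge1$ with $4^m\le\nu(W)<4^{m+1}$, and let $S=\{0,\dots,4^m-1\}$. We define a Markov chain on $S$ and route its steps through $G$.

*Step 1: the chain.* An *$i$-block* is an interval $\{4^ib,\dots,4^i(b+1)-1\}\subseteq S$. In each step choose a level $i\in\{1,\dots,m\}$ with probability $2^{-i}$, or level $0$ with the remaining probability. Then move to a uniform point of the current $i$-block. The transition matrix $P$ is symmetric.

Condition on the levels chosen in $k-1$ steps, and let $J$ be the largest, with $J=0$ if $k=1$. The position is then uniform in the $J$-block of the starting point. For $j<m$, the event $J=j$ requires that level $j+1$ was never chosen. Therefore, for $1\le k\le2^m$,

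$$
P^{k-1}(a,b)\le\mathbb E\,4^{-J}\le4^{-m}+\sum_{j\ge0}4^{-j}e^{-(k-1)2^{-j-1}}=O(k^{-2}). \tag{4.4}
$$

*Step 2: the embedding.* List $W$ in depth-first order of the tree, so that each tree set is consecutive. Starting from $0$, assign to the nodes consecutive half-open real intervals of lengths $\nu(x)$. For $a\in S$, let $f(a)$ be the node whose interval contains $a$. The map $f$ is injective because $\nu\le1$.

For a tree set $A$, the preimage $I=f^{-1}(A)$ is an interval of $S$. We have $|I|\le\lceil\nu(A)\rceil$ and $|S\setminus I|\le2\lceil\nu(W\setminus A)\rceil$. Since $e_W(A)$ is an integer,

$$
u:=\min\{|I|,|S\setminus I|\}\le2e_W(A)^2.
$$

Assign the demand $P(a,b)$ to each ordered pair $(f(a),f(b))$. For each $i$, at most two $i$-blocks meet both $I$ and its complement. So at most $\min\{u,2\cdot4^i\}$ points of the smaller side can cross in a step of level $i$. By symmetry of $P$, the demand separated by $A$ is at most

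$$
2\sum_{i\ge1}2^{-i}\min\{u,2\cdot4^i\}\le12\sqrt u\le17\,e_W(A), \tag{4.5}
$$

where we split the sum at $2^i=\sqrt u$.

Apply Theorem 4.2 to the demand divided by 17. For each pair $a\ne b$ we obtain a random path $\pi_{ab}$ from $f(a)$ to $f(b)$, and the total load on each edge is $O(\log^3N)$. Let $\pi_{aa}$ be the single node $f(a)$. A nontrivial path through a node $v$ uses an edge at $v$, and the trivial paths load $v$ by at most one. Thus, for every $v\in V$,

$$
\sum_{a,b\in S}P(a,b)\,\mathbb P(v\in\pi_{ab})\le\kappa,\qquad\kappa=O(\Delta\log^3N). \tag{4.6}
$$

*Step 3: the trail.* Run the chain $Y_0=0,Y_1,\dots,Y_L$ for $L=2^m$ steps. Put $o=f(0)$, and let $\Gamma_t$ be a fresh sample of $\pi_{Y_{t-1}Y_t}$. Let $\mathcal F_\tau$ be generated by the first $\tau$ steps and legs. By (4.4) and (4.6),

$$
\mathbb P(v\in\Gamma_{\tau+k}\mid\mathcal F_\tau)
=\sum_{a,b}P^{k-1}(Y_\tau,a)\,P(a,b)\,\mathbb P(v\in\pi_{ab})=O(\kappa/k^2).
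$$

Lemma 4.1 applies with $\Lambda=O(\kappa m)$. Since $L>\sqrt{\nu(W)}/2$ and $m\le\log N$, the claim follows. □

### 4.3 Main results

**Theorem 4.4** *Every connected graph $G$ with $N\ge2$ nodes and maximum degree $\Delta$ satisfies*

$$
\frac{c\,\omega(G)}{\Delta\log^4N}\le U(G)\le R(G)\le C\sqrt\Delta\,\omega(G)\log^3N.
$$

*Proof* For the lower bound, apply Lemma 4.3 with $W=V$ and an optimal admissible weight. For the upper bound, run Algorithm 1 for three times the bound of Theorem 3.3 and return the current node. By Markov's inequality it is a local minimum with probability at least $2/3$. □

The linear program (3.1) has exponentially many constraints. However, Lemma 4.3 uses only those of the tree sets, and this gives an efficient construction.

**Corollary 4.5** *In time polynomial in $N$ one can compute a hierarchy for which Algorithm 1 is absorbed in $O(\Delta^{3/2}\log^{13/2}N)\cdot U(G)$ expected steps. The bound (3.2) for this hierarchy approximates both $U(G)$ and $R(G)$ within a factor $O(\Delta^{3/2}\log^{13/2}N)$.*

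*Proof* To partition a cluster $W$, compute its tree from Theorem 4.2. Let $\mathcal L$ consist of the tree sets of size at most $|W|/2$ and the nonempty complements of the other tree sets. The latter tree sets form a chain, so any two members of $\mathcal L$ are nested or disjoint. All singletons belong to $\mathcal L$.

Begin with singleton cells and $\nu(x)=c_W(\{x\})$. Process the sets $A\in\mathcal L$ by increasing size. Whenever $\nu(A)>c_W(A)$, merge the cells inside $A$ into one, and scale $\nu$ down on $A$ so that $\nu(A)=c_W(A)$.

Each current cell always has weight equal to its cost, so the final partition has cost $\nu(W)$. At the end $\nu(A)\le c_W(A)$ for all $A\in\mathcal L$, so Lemma 4.3 applies. The resulting hierarchy therefore has $\sqrt K=O(\Delta\log^4N)\cdot U(G)$. Substitute this in (3.2), which also bounds $R(G)$ from above as in Theorem 4.4. □

## 5 Special classes of graphs

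### 5.1 Examples

Consider first the three test graphs of [9].

- On the $k\times k$ lattice, $e(A)\ge\sqrt{|A|}$ whenever $|A|\le k^2/2$ [4]. Hence $\omega=k$.
- On the 6-regular ring, every arc has at most 12 boundary edges, and some arc has weight within one of $\nu(V)/2$. Hence $\omega=O(1)$.
- On the binary tree, some branch at a weighted centroid has weight between $(\nu(V)-1)/3$ and $\nu(V)/2$, and it has one boundary edge. Hence $\omega=O(1)$.

Theorem 3.3 can also be polynomially better than both earlier general upper bounds. Take a cubic expander on $k$ nodes and insert $k$ nodes in each edge. Both $\sqrt N$ and the separation number are of order $k$. Let $\nu$ be admissible. If the nodes inserted in one edge carry more than half of its weight, some interval of them has weight within one of half, and $\nu(V)=O(1)$. Otherwise the nodes in each edge carry weight at most 4, and $\nu(V)\le7k$. Thus Algorithm 1 takes $O(\sqrt k\log^3k)$ expected steps.

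### 5.2 Treewidth and excluded minors

**Corollary 5.1** *Let $G$ have treewidth $t$. Then $U(G)\ge c\sqrt t/(\Delta\log^4N)$. If $G$ excludes a fixed graph $M$ as a minor, then $U(G)\ge c_M\,t/(\Delta\log^4N)$, where $c_M>0$ depends only on $M$.*

*Proof* A graph of treewidth $t$ contains a set of $\Omega(t)$ nodes in which any two subsets of equal size are joined by that many disjoint paths [18]. The indicator of this set is admissible, so $\omega=\Omega(\sqrt t)$.

If $G$ excludes $M$, it has a $k\times k$ lattice minor with $k\ge c'_Mt$ [12]. Mark one node in each branch set and give it weight $1/16$. Represent each lattice edge by a path between the two marked nodes, inside the union of their branch sets. Each edge of $G$ lies on at most four of these paths. If $A$ contains $a$ marked nodes, the lattice inequality in Sect. 5.1 gives $4e(A)\ge\sqrt{\min\{a,k^2-a\}}$. So the weight is admissible and $\omega\ge k/4$. Theorem 4.4 gives both claims. □

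For bounded degree, and up to logarithms, the first bound improves the exponent $1/4$ of [5] to $1/2$. This exponent is best possible, as expanders show. The second bound implies that on planar graphs of bounded degree, randomization gains at most a polylogarithmic factor over divide and conquer.

### 5.3 Vertex-transitive graphs

The bound of [13] for vertex-transitive graphs of diameter $D$ is $\Omega(\sqrt N/(D\log N))$. The growth of balls gives a two-sided estimate.

**Corollary 5.2** *Let $G$ be vertex-transitive with diameter $D$, and let $b(r)$ be the number of nodes in a ball of radius $r$. Up to factors polynomial in $\Delta$ and $\log N$, both $U(G)$ and $R(G)$ equal*

$$
\theta=\min_{1\le r\le D}\frac{\sqrt{N\,b(r)}}r .
$$

*Proof* By Theorem 4.4 it suffices to show that

$$
\frac{\theta}{\sqrt{8(\Delta+1)}}\le\omega(G)\le4\Delta\,\theta\log N. \tag{5.1}
$$

Let $1\le|A|\le N/2$, and take the least $r$ with $b(r)\ge2|A|$. Then $1\le r\le D$ and $b(r)\le2(\Delta+1)|A|$. We use the averaging argument of [11]. From every node, follow a uniformly chosen shortest path to a uniform point of its ball of radius $r$. By transitivity, each node is entered by at most $r$ paths in expectation. At least $|A|/2$ paths leave $A$ in expectation. Hence $e(A)\ge|A|/(2r)$, and

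$$
e(A)^2\ge\frac{|A|\,b(r)}{8(\Delta+1)r^2}.
$$

So the constant weight $\theta^2/(8(\Delta+1)N)$, which is at most $1/8$, is admissible. This proves the first inequality.

For the second, fix $r$ and an admissible $\nu$. Some integer $0\le j<r/2$ satisfies $b(j+1)\le N^{2/r}b(j)$. All balls of radius $j$ have the same number $e_0$ of boundary edges, and

$$
1\le e_0\le\Delta\,b(j)\min\{1,N^{2/r}-1\}\le\frac{2\Delta\,b(j)\log N}r .
$$

Call such a ball *light* if its weight is at most $\nu(V)/2$. A light ball has weight at most $e_0^2$. Since $2j<D$, two of the balls are disjoint, so at least one is light.

If all are light, summing over centers gives $b(j)\nu(V)\le Ne_0^2$. Otherwise there are adjacent centers with one ball light and the other not. The second ball has at most $e_0$ nodes outside the first, so $\nu(V)/2\le e_0^2+e_0$. In both cases

$$
\nu(V)\le\frac{4Ne_0^2}{b(j)}\le16\Delta^2\log^2N\cdot\frac{N\,b(r)}{r^2},
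$$

which proves (5.1). □

### 5.4 Expanders

For expanders, Lemma 4.1 applies directly and loses only a constant. The following result improves the bound $\Omega(\gamma\sqrt N/\log N)$ of [7] for regular graphs. It shows that uniform teleportation followed by greedy descent [2] is optimal on regular expanders of every degree.

**Theorem 5.3** *Let $G$ be $\Delta$-regular, let $\lambda_2$ be the second largest eigenvalue of its simple random walk, and put $\gamma=1-\max\{\lambda_2,0\}$. Then $U(G)\ge c\,\gamma\sqrt{\Delta N}$.*

*Proof* Let $P$ be the transition matrix, with eigenvalues $\lambda_i$ and orthonormal eigenvectors $u_i$. Use the walk itself as the trail, with one node in each leg, and put $p_k=\max_{x,y}P^k(x,y)$. Then $p_k$ is nonincreasing and $p_1=1/\Delta$. By the Cauchy–Schwarz inequality, $p_{2r}=\max_xP^{2r}(x,x)$.

For $r\ge2$, using $P^{2r-1}(x,x)\ge0$ and then $P^2(x,x)=1/\Delta$, we get

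$$
P^{2r}(x,x)\le\sum_i|\lambda_i|^{2r-1}u_i(x)^2
\le2\sum_{\lambda_i>0}\lambda_i^{2r-1}u_i(x)^2
\le\frac2N+\frac{2(1-\gamma)^{2r-3}}\Delta .
$$

Hence $\Lambda=O(L^2/N+1/(\Delta\gamma^2))$. Apply Lemma 4.1 with $L=\lceil\gamma^{-1}\sqrt{N/\Delta}\rceil$. □

## 6 Concluding remarks

Up to factors polynomial in $\Delta$ and $\log N$, the randomized complexity of local search on a graph is its quadratic width. To the same accuracy, unimodal potentials are as hard as general ones, and no algorithm has a better worst case than a memoryless walk with teleportation chosen for the graph.

We have not optimized the powers of $\log N$. Some dependence on the degree in (1.1) is necessary, since the complete graph has $\omega=\sqrt N$ and complexity of order $N$. A characterization up to logarithms for graphs of large degree remains open. The construction of the hierarchy also needs the whole graph, and it would be useful to know when comparable teleportation rules can be found from local information alone.
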